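# Existence Results under Variable Discounting: The Exact Reach of Grinold's Growth Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flåm and Wets obtain optimal solutions of discounted infinite horizon problems from Grinold's growth condition, which is imposed at every constant discount factor in an interval $[0,\alpha]$. We study summable discount sequences whose one-period factors vary within that interval. The condition gives a finite, attained optimal value for all proper problems if and only if the sequence is a mixture of exponentials. For every other sequence we determine the threshold margin by which the condition must hold. If the factors stay below some $\beta<\alpha$ and the interest rate moves by at most $\varepsilon$ per period, the worst threshold is asymptotic to $\kappa\beta\sqrt\varepsilon$, with an explicit constant $\kappa\approx1.307$. Finally, the class of sequences for which Grinold's condition suffices shrinks strictly with each additional good.

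## 1. INTRODUCTION

Fix $\alpha\in(0,1]$. A *discount sequence* is a summable sequence $w=(w_t)_{t=1}^\infty$ of positive numbers whose one-period factors $\alpha_t:=w_{t+1}/w_t$ do not exceed $\alpha$. Consider the planning problem P with $n$ goods:

$$\begin{aligned}&\text{find } x=(x_t)_{t=1}^\infty \text{ with } x_t\in R^n_+ \text{ that minimizes}\\ &F(x)=\limsup_{T\to\infty}S_T(x),\qquad S_T(x):=\sum_{t=1}^T w_tf_t(x_{t-1},x_t).\end{aligned}\tag{1.1}$$

The state $x_0\in R^n_+$ is given. The functions $f_t:R^{2n}\to R\cup\{+\infty\}$ are lower semicontinuous and equal to $+\infty$ outside $R^{2n}_+$. They need not be convex. We write $V=\inf F$.

Let $h=\operatorname{cl}\operatorname{co}(\inf_t f_t)$, and let $\operatorname{rc}h$ be its recession function. Building on Grinold [2], [3], Flåm and Wets [1] treat the case $w_t=\alpha^{t-1}$ under *Grinold's growth condition*:

$$(\operatorname{rc}h)(az,z)>0\qquad\text{for all } a\in[0,\alpha]\text{ and } 0\ne z\in R^n_+ .\tag{1.2}$$

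The condition permits rapid growth, provided that growth does not pay at any constant factor up to $\alpha$. It therefore serves all those factors at once. One may expect it to serve equally well a planner whose factor moves within $[0,\alpha]$, as under the declining rate schedules used in public project appraisal [4], [5]. This paper determines how far that expectation is correct.

First, we attach to $w$ a number $D(w)\ge0$, its *defect*, and we measure the strength of (1.2) by a *margin* $\delta>0$. If $\delta>D(w)$, every proper problem with margin $\delta$ has an optimal solution and convergent finite horizon approximates from below. If $\delta<D(w)$, some stationary polyhedral problem with margin $\delta$ has value $-\infty$. The defect vanishes exactly for the *mixtures of exponentials*

$$w_t=\int_{[0,\alpha]}a^{t-1}\mu(da),\qquad\mu\ge0.\tag{1.3}$$

These are thus the only sequences for which (1.2) always suffices. The borderline case $\delta=D(w)>0$ is not decided here.

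Second, suppose that $\alpha_t\le\beta<\alpha$ and that the interest rate $-\log\alpha_t$ moves by at most $\varepsilon$ per period. The largest defect is then asymptotic to $\kappa\beta\sqrt\varepsilon$ as $\varepsilon\downarrow0$, where $\kappa\approx1.307$ is the positive root of

$$\kappa\int_0^\kappa e^{u^2/2}\,du=e^{\kappa^2/2}.\tag{1.4}$$

Third, with one good (1.2) suffices for every discount sequence, and each additional good rules out further sequences.

Earlier existence results rest on other hypotheses. Mitra [6] studies optimal growth with variable discount rates. Flåm and Fougères [7] allow nonstationary data but assume that the level sets of the objective are bounded, which is the main property at issue here. Stachurski and Zhang [8], and more recently [9], use long-run conditions on the discount process. Under (1.2) no long-run condition can suffice, since changing a single factor may destroy existence. Nor can one simply absorb $w_t/\alpha^{t-1}$ into $f_t$ and apply [1]. If that ratio tends to $0$ and the $f_t$ are stationary and finite on $R^{2n}_+$, the new envelope is nonpositive there and (1.2) is lost.

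Closest in spirit is the work of Foster and Mitra [10] and of Chambers and Echenique [11] on cash flows that all exponential discounters rank alike. The duality between such cash flows and the sequences (1.3) goes back to Hausdorff's moment problem, and it underlies the elementary Proposition 2.1. Our concern is with arbitrary technologies, and with the dependence on the margin and on the number of goods. We also borrow two standard devices: rewriting costs as value losses by means of prices [12], and freezing a slowly varying parameter [13].

Section 2 gives examples, and Section 3 defines the margin and the defect. Section 4 constructs the approximates, and Section 5 establishes the threshold. Sections 6 and 7 deal with slowly varying rates and with the number of goods.

## 2. SOME EXAMPLES

**a) Mixtures of exponentials**

Quasi-hyperbolic discounting has $w_1=1$ and $w_t=b\alpha^{t-1}$ for $t\ge2$, with $b,\alpha\in(0,1)$. It is of the form (1.3), with $\mu$ carried by $\{0,\alpha\}$. Weitzman's gamma discounting [4] has $w_t=(1+k(t-1))^{-\gamma}$, where we take $k>0$ and $\gamma>1$. It is of the form (1.3) with $\alpha=1$.

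**b) Projects of fixed duration**

Let $c(a)=\sum_{i=0}^nc_ia^i$. A project costs $c_i$ at age $i$ and may be launched at any date and on any scale. We model it by $x_0=0$ and $f_t=f$, where

$$f(y,z)=\begin{cases}c_0z_1+\sum_{i=1}^nc_iy_i&\text{if }y,z\ge0\text{ and }z_{i+1}=y_i\text{ for }i<n,\\+\infty&\text{otherwise.}\end{cases}\tag{2.1}$$

**2.1 PROPOSITION.** *Suppose that $c\ge0$ on $[0,\alpha]$ and that $\sum_{i=0}^nc_iw_{\tau+i}<0$ for some $\tau\ge1$. Then some stationary linear program with $n$ goods satisfies (1.2) and has $V=-\infty$.*

PROOF. Increase $c_0$ slightly, so that $c>0$ on $[0,\alpha]$ and the sum remains negative. In (2.1) we have $f=h=\operatorname{rc}h$. If $z\ne0$ and $f(az,z)$ is finite, then $z_i=a^{i-1}z_1$ and $f(az,z)=z_1c(a)>0$. So (1.2) holds. One project launched at date $\tau$ costs $\sum_ic_iw_{\tau+i}<0$, and it can be scaled up at will. □

If the interest rate ever rises, say $\alpha_{\tau+1}<\alpha_\tau$, take $c(a)=(a-\alpha_\tau)^2$. The sum is $w_{\tau+1}(\alpha_{\tau+1}-\alpha_\tau)<0$, so existence fails with two goods.

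If the rate declines in steps, say $\alpha_\tau=\alpha_{\tau+1}<\alpha_{\tau+2}$, take $c(a)=(\alpha-a)(a-\alpha_\tau)^2$. The sum is $-w_{\tau+2}(\alpha_{\tau+2}-\alpha_\tau)<0$, so existence fails with three goods.

## 3. ASSUMPTIONS

We write $|\cdot|$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms on $R^n$. For a signed measure, $\|\cdot\|$ is the total variation norm, dual to the supremum norm. We also put

$$\|x\|_w=\sum_{t\ge1}w_t|x_t|,\qquad W_T=\sum_{t\ge T}w_t,\qquad g_T=\sup_{t\ge T}f_t.$$

**3.1 ASSUMPTION.** Problem P is proper. *This requires $h>-\infty$, and $F(x)<\infty$ for some $x$.*

**3.2 ASSUMPTION.** Growth condition with margin $\delta>0$. *There are $M>0$ and $C\ge0$ such that*

$$h(y,z)\ge M\big(\delta|z|-|y-az|\big)-C\qquad\text{for all }y,z\in R^n_+,\ a\in[0,\alpha].\tag{3.1}$$

Thus a large transition is costly whenever it lies within relative distance less than $\delta$ of a proportional one.

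**3.3 ASSUMPTION.** Sustainability. *If $F(x)<\infty$, then $\limsup_TW_{T+1}g_{T+1}(x_T,x_T)\le0$.*

This is the counterpart of [1, Assumption 3.4]. It is used only for the approximates from above.

**3.4 LEMMA.** *Suppose P is proper. Then (1.2) holds if and only if P has some positive margin. Under (3.1) there is a Borel map $p:[0,\alpha]\to R^n$ with $|p(a)|_\infty\le M$ and*

$$h(y,z)\ge M\delta|z|+p(a)\cdot(y-az)-C\qquad\text{for all }y,z\in R^n_+,\ a\in[0,\alpha].\tag{3.2}$$

PROOF. Applying (3.1) along a ray issuing from a point of $\operatorname{dom}h$ gives $(\operatorname{rc}h)(az,z)\ge M\delta|z|$.

Conversely, assume (1.2). By lower semicontinuity and compactness, there is $\gamma>0$ with $(\operatorname{rc}h)(az,z)>\gamma|z|$ for all $a\in[0,\alpha]$ and $0\ne z\ge0$. If P has no margin, then for every integer $k\ge1$ there are $y_k,z_k\ge0$ and $a_k\in[0,\alpha]$ with

$$h(y_k,z_k)<\gamma|z_k|-k|y_k-a_kz_k|-k.$$

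Since $h$ has an affine minorant, $s_k:=|y_k|+|z_k|\to\infty$ and $|y_k-a_kz_k|/s_k\to0$. A subsequence of $(y_k,z_k)/s_k$ therefore tends to some $(az,z)$ with $a\in[0,\alpha]$ and $z\ne0$. By [14, Theorem 8.2] applied to $\operatorname{epi}h$, we get $(\operatorname{rc}h)(az,z)\le\gamma|z|$, a contradiction.

Now assume (3.1) and fix $a$. The proper convex function $h(y,z)-M\delta\sum_iz_i+C$ majorizes the finite concave function $-M|y-az|$ on $R^{2n}$. By separation, an affine function lies between them. Its constant term is nonnegative. Its linear part majorizes $-M|y-az|$, and so has the form $p\cdot(y-az)$ with $|p|_\infty\le M$.

The pairs $(a,p)$ with $|p|_\infty\le M$ that satisfy the inequality in (3.2) for all $y,z$ form a compact set. Taking the lexicographically least $p$ for each $a$ gives a Borel map. □

**3.5 DEFINITION.** Let $\omega=(\omega_t)$ be a nonnegative sequence. A *decomposition of $\omega$ with error $d$* is a sequence of nonnegative Borel measures $\lambda_t$ on $[0,\alpha]$ such that

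$$\lambda_t([0,\alpha])=\omega_t,\qquad\|\lambda_{t+1}-a\lambda_t\|\le d\,\omega_t\qquad\text{for all }t.\tag{3.3}$$

Here $a\lambda_t$ is the measure with density $a$ with respect to $\lambda_t$. The *defect* $D(w)$ is the least error of a decomposition of $w$.

Placing all mass at $0$ shows that $D(w)\le\alpha$. The least error is attained, because the nonnegative measures of given mass form a weak\* compact set and the constraints are weak\* closed. Zero error means $\lambda_t=a^{t-1}\lambda_1$. Hence

$$D(w)=0\quad\text{if and only if } w \text{ has the form (1.3).}\tag{3.4}$$

One may view $\lambda_t$ as the weights given at date $t$ to a population of exponential discounters. The defect is the relative amount by which those weights must be revised each period in order to reproduce $w$.

## 4. FINITE HORIZON APPROXIMATES

A decomposition turns the prices $p(a)$, each suited to one constant factor, into prices for a variable factor.

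**4.1 LEMMA.** *Suppose P is proper and has margin $\delta$. Let $(\lambda_t)$ be a decomposition of $\omega$ with error $d$, and put $\pi_t=\int p\,d\lambda_t$. Then $|\pi_t|_\infty\le M\omega_t$, and whenever $f_t(y,z)<\infty$,*

$$\omega_tf_t(y,z)\ge\pi_t\cdot y-\pi_{t+1}\cdot z+M(\delta-d)\,\omega_t|z|-C\omega_t.\tag{4.1}$$

PROOF. Integrate (3.2) against $\lambda_t$. Then use $f_t\ge h$ and the bound $|\pi_{t+1}-\int ap(a)\,\lambda_t(da)|_\infty\le Md\,\omega_t$, which follows from (3.3). □

Take for $(\pi_t)$ the prices given by a decomposition of $w$ with error $D(w)$. The *approximate from below* $\mathrm P_T$ and the *approximate from above* $\mathrm P^T$ minimize, over $x_1,\dots,x_T\in R^n_+$, the functions

$$F_T(x)=S_T(x)+\pi_{T+1}\cdot x_T-CW_{T+1},\tag{4.2}$$

$$F^T(x)=S_T(x)+W_{T+1}\,g_{T+1}(x_T,x_T).\tag{4.3}$$

Their values are denoted by $V_T$ and $V^T$. The second problem is the tail-stationary approximate of [1]. The first uses a linear terminal criterion in place of the tail average of [1]. We set $F_0=\pi_1\cdot x_0-CW_1$.

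**4.2 PROPOSITION.** *Suppose P is proper and has margin $\delta>D(w)$. Then $F_T(x)$ is nondecreasing in $T$, and*

$$F_T(x)\ge F_0+M(\delta-D(w))\sum_{t=1}^Tw_t|x_t|.\tag{4.4}$$

*Each $\mathrm P_T$ has an optimal solution. If $\|x\|_w<\infty$, then $F_T(x)\uparrow F(x)$.*

PROOF. By (4.1), $F_T\ge F_{T-1}+M(\delta-D(w))w_T|x_T|$. This gives monotonicity and (4.4). Hence the proper lower semicontinuous function $F_T$ is inf-compact on $R^{nT}_+$. If $\|x\|_w<\infty$, then $|\pi_{T+1}\cdot x_T|\le Mw_T|x_T|\to0$. Since also $W_{T+1}\to0$, the sequences $F_T(x)$ and $S_T(x)$ have the same limit. □

## 5. EXISTENCE AND THE EXACT MARGIN

We must still exclude trajectories with $\|x\|_w=\infty$. For these, (4.4) is not enough, because the terminal term in (4.2) may be large. We remove that term by lowering the discount factor slowly to zero.

**5.1 LEMMA.** *Suppose P is proper and has margin $\delta>D(w)$. If $F(x)<\infty$, then $\|x\|_w<\infty$.*

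PROOF. Choose an integer $K$ with $d:=D(w)+3/K<\delta$, and let $N\ge1$. Define probability measures $\nu_t(db)$ on $[0,1]$ as follows:

- For $t\le N$, all mass is at $1$.
- For $t=N+jK+i$ with $0\le i,j<K$, there is mass $1-i/K$ at $1-j/K$ and mass $i/K$ at $1-(j+1)/K$.
- For $t\ge N+K^2$, all mass is at $0$.

Let $b_t$ be the mean of $\nu_t$. Then

$$\|b_t\nu_{t+1}-b\nu_t\|\le\|\nu_{t+1}-\nu_t\|+\|(b_t-b)\nu_t\|\le3/K.$$

Put $\theta_1=1$ and $\theta_{t+1}=b_t\theta_t$. This sequence is nonincreasing, equals $1$ for $t\le N$, and is eventually $0$.

Let $(\lambda_t)$ decompose $w$ with error $D(w)$, and let $\lambda_t'$ be the image of $\theta_t\,\lambda_t\otimes\nu_t$ under $(a,b)\mapsto ab$. Then $\lambda'_{t+1}-a\lambda_t'$ is the image of

$$\theta_t\big[(\lambda_{t+1}-a\lambda_t)\otimes b_t\nu_{t+1}+a\lambda_t\otimes(b_t\nu_{t+1}-b\nu_t)\big].$$

So $(\lambda'_t)$ decomposes $(\theta_tw_t)$ with error $d$.

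Since $F(x)<\infty$, every $f_t(x_{t-1},x_t)$ is finite and $S:=\sup_TS_T(x)<\infty$. Sum (4.1) for the weights $\theta_tw_t$. The price terms telescope and eventually vanish. Therefore

$$M(\delta-d)\sum_{t=1}^Nw_t|x_t|-Mw_1|x_0|-CW_1\le\sum_t\theta_tw_tf_t(x_{t-1},x_t)=\sum_T(\theta_T-\theta_{T+1})S_T(x)\le S.$$

Now let $N\to\infty$. □

From here on, trajectories carry the topology of componentwise convergence.

**5.2 THEOREM.** Existence and convergence. *Suppose P is proper and has margin $\delta>D(w)$. Then $F$ is inf-compact, $V$ is finite and attained, and $V_T\uparrow V$. Any sequence of optimal solutions of the $\mathrm P_T$ has cluster points, and all of them solve P. Under Assumption 3.3, also $V^T\downarrow V$. The $\mathrm P^T$ then have optimal solutions for large $T$, and the same assertion about cluster points holds for them.*

PROOF. We have $F=\sup_TF_T$ everywhere. For $\|x\|_w<\infty$ this is Proposition 4.2. Otherwise both sides are $+\infty$, by Lemma 5.1 and (4.4). Thus $F$ is lower semicontinuous and

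$$F(x)\ge F_0+M(\delta-D(w))\|x\|_w.$$

Its level sets are closed and bounded in each component, hence compact. So $V$ is finite and attained, say at $x^*$.

The $V_T$ are nondecreasing and at most $V$. Let $x^T$ solve $\mathrm P_T$, and continue it as a constant after date $T$. By (4.4) the sequence $(x^T)$ is bounded in each component, so it has cluster points. If a subsequence tends to $x$, then along it, for every $N$,

$$F_N(x)\le\liminf F_N(x^T)\le\lim V_T.$$

Hence $V\le F(x)\le\lim V_T\le V$.

If $x$ is constant from date $T$ on, then $F(x)\le F^{T+1}(x)\le F^T(x)$. So $V\le V^{T+1}\le V^T$, and $F^T$ is inf-compact on $R^{nT}_+$. Assumption 3.3 gives $\lim V^T\le\limsup F^T(x^*)\le V$. The solutions of the $\mathrm P^T$, continued as constants, thus form a minimizing sequence for the inf-compact function $F$. □

The number $D(w)$ cannot be replaced by a smaller one, whatever the sequence $w$.

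**5.3 THEOREM.** Sharpness. *Let $0<\delta<D(w)$. For some $n$ there is a proper problem with margin $\delta$ and $V=-\infty$. Its cost function is stationary, convex, polyhedral and finite on $R^{2n}_+$.*

PROOF. Choose $\delta'$ with $\delta<\delta'<D(w)$. By compactness there is $N\ge2$ such that no nonnegative measures $\lambda_1,\dots,\lambda_N$ of masses $w_1,\dots,w_N$ satisfy $\|\lambda_{t+1}-a\lambda_t\|\le\delta'w_t$ for all $t<N$.

The tuples $(\lambda_{t+1}-a\lambda_t)_{t<N}$ therefore form a weak\* compact convex set that misses the product of the balls of radii $\delta'w_t$. Separate the two sets strictly by continuous functions $q_1,\dots,q_{N-1}$ on $[0,\alpha]$. With $q_0=q_N=0$, the separation reads

$$\sum_{t=1}^Nw_t\max_{a\in[0,\alpha]}\big(q_{t-1}(a)-aq_t(a)\big)<-\delta'\sum_{t=1}^{N-1}w_tm_t,\tag{5.1}$$

where $m_t=\max|q_t|$. Increase the $m_t$ slightly, so that they are positive and (5.1) persists.

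Let $n=N-1$ and $p(a)=(q_t(a)/m_t)_{t=1}^n$, so that $|p(a)|_\infty\le1$. Choose a finite set $A\subset[0,\alpha]$ that comes within $\delta'-\delta$ of every point of the interval. On $R^{2n}_+$ define

$$f(y,z)=\delta'|z|+\max_{a\in A}\,p(a)\cdot(y-az).$$

For $a\in[0,\alpha]$ and a nearest point $a'\in A$,

$$f(y,z)\ge\delta'|z|-|y-a'z|\ge\delta|z|-|y-az|.$$

So the problem with $f_t=f$ and $x_0=0$ is proper and has margin $\delta$.

Let $x_t=m_te_t$ for $1\le t\le n$, where $e_t$ is the $t$-th unit vector, and let $x_t=0$ afterwards. Then $p(a)\cdot x_t=q_t(a)$ for $0\le t\le N$, and (5.1) gives $F(x)<0$. Since $F$ is positively homogeneous, $V=-\infty$. □

Lemma 3.4, relation (3.4) and the two theorems now give:

**5.4 COROLLARY.** *For a discount sequence $w$ the following are equivalent:*

(i) *every proper problem that satisfies Grinold's growth condition, with any number of goods, has a finite value and an optimal solution;*

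(ii) *$w$ is a mixture of exponentials (1.3).*

## 6. SLOWLY VARYING INTEREST RATES

Fix $\beta\in(0,\alpha)$. Let $\mathcal S(\varepsilon)$ be the set of discount sequences with $\alpha_t\le\beta$ whose rates $r_t=-\log\alpha_t$ satisfy $|r_{t+1}-r_t|\le\varepsilon$ for all $t$.

The function

$$\Theta(u)=u\int_0^ue^{\sigma^2/2}d\sigma-e^{u^2/2}=-1+\frac{u^2}2+\frac{u^4}{24}+\frac{u^6}{240}+\cdots$$

increases on $R_+$. Its positive zero is the number $\kappa$ of (1.4), and $1.30<\kappa<1.31$. In particular

$$\tfrac43\le\kappa^2\le2,\qquad e^{-\kappa^2/2}\ge\tfrac38,\qquad\tfrac32\kappa\le2.\tag{6.1}$$

All constants implied by $O(\cdot)$ in this section are absolute. We begin with a decomposition in continuous time.

**6.1 LEMMA.** *Let $r:R\to R$ be 1-Lipschitz. There are probability measures $Q_\tau(d\rho)$, carried by $\{|\rho-r(\tau)|\le2\}$, with the following property. For every $\psi\in C^1(R)$ with $|\psi|\le1$, the function $\tau\mapsto\int\psi\,dQ_\tau$ is $C^1$ and*

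$$\Big|\frac d{d\tau}\int\psi\,dQ_\tau+\int(\rho-r(\tau))\,\psi\,dQ_\tau\Big|\le\kappa.\tag{6.2}$$

PROOF. *A family of densities.* For $v\in[-1,1]$, let $G_v$ be the probability density on $[-\kappa,\kappa]$ proportional to $e^{vu^2/2}$, and let $E_v$ denote expectation under it. Put

$$J(v)=2G_v(\kappa),\qquad\mu_1(v)=E_v|u|,\qquad\mu_2(v)=E_vu^2.$$

We have $\partial_vG_v=\frac12(u^2-\mu_2)G_v$. So $\mu_1'$ and $\mu_2'$ are covariances of increasing functions of $|u|$, and $(\log J)'=\frac12(\kappa^2-\mu_2)$. All three functions therefore increase.

At $v=0$ we have $J=1/\kappa$ and $\mu_1=\kappa/2$. At $v=1$, equation (1.4), an integration by parts and (6.1) give

$$J(1)=\kappa,\qquad\mu_1(1)=\kappa(1-e^{-\kappa^2/2})\le\tfrac58\kappa,\qquad\mu_2(1)=\kappa^2-1\le\tfrac12\kappa^2.\tag{6.3}$$

*Smoothing the rate.* Let $\ell=\kappa/2$, and put

$$m(\tau)=\frac1{2\ell}\int_Rr(\tau+\sigma)e^{-|\sigma|/\ell}d\sigma,\qquad v_\pm(\tau)=\frac1\ell\int_0^\infty r'(\tau\pm\sigma)e^{-\sigma/\ell}d\sigma.$$

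Then $m$ is $C^2$. Its derivative $v=m'$ satisfies

$$v=\tfrac12(v_++v_-),\qquad\ell v'=\tfrac12(v_+-v_-),\qquad m-r=\ell^2v'.$$

Since $|v_\pm|\le1$, it follows that

$$|v|+\ell|v'|\le1.\tag{6.4}$$

Let $Q_\tau$ be the law of $m(\tau)+u$, where $u$ has density $G_{v(\tau)}$. Its support lies within $\ell+\kappa\le2$ of $r(\tau)$.

*The estimate.* Differentiate $\int\psi(m+u)G_v(u)\,du$, and integrate the term containing $\psi'$ by parts. The expression inside the absolute value in (6.2) becomes

$$\tfrac12vJ\,[\psi(m+\kappa)-\psi(m-\kappa)]+E_v\Big[\psi(m+u)\big((1-v^2)u+\ell v'B(u)\big)\Big],$$

where $B(u)=\kappa/2+(u^2-\mu_2)/\kappa$. By (6.3), $B(0)\ge0$. Hence $0\le B(u)\le|u|+B(0)$ on $[-\kappa,\kappa]$.

Both $B$ and $G_v$ are even. Pairing $u$ with $-u$ and using (6.4), we find

$$\begin{aligned}E_v\big|(1-v^2)u+\ell v'B(u)\big|&=E_v\max\{(1-v^2)|u|,\ \ell|v'|B(u)\}\\&\le(1-|v|)\big((1+|v|)\mu_1+\kappa/2-\mu_2/\kappa\big).\end{aligned}$$

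Moreover $\mu_1-\mu_2/\kappa\le\kappa/4$, because $|u|-u^2/\kappa\le\kappa/4$. The left side of (6.2) is therefore at most

$$H(v):=|v|J(v)+(1-|v|)\big(\tfrac34\kappa+|v|\mu_1(v)\big).$$

If $v\le0$, then $J\le1/\kappa\le\frac34\kappa$ and $\mu_1\le\kappa/2$. So $H\le\frac34\kappa+\frac18\kappa<\kappa$.

If $v\ge0$, we use $(\log J)'\ge\frac12$, which follows from (6.3). It gives

$$J(v)\le\kappa e^{-(1-v)/2}\le\kappa\big(1-\tfrac38(1-v)\big).$$

Together with $\mu_1\le\frac58\kappa$, this yields $H(v)/\kappa\le v+(1-v)(\frac34+\frac14v)\le1$. □

**6.2 THEOREM.** The square root law.

(i) *For all sufficiently small $\varepsilon$ and all $w\in\mathcal S(\varepsilon)$, we have $D(w)\le\kappa\beta\sqrt\varepsilon+O(\varepsilon)$.*

(ii) *Let $0<\kappa'<\kappa$. There is an $n$, depending only on $\kappa'$, such that the following holds for all sufficiently small $\varepsilon$. For the sequence with $\alpha_t=\beta e^{-\varepsilon t}$, some proper stationary convex problem with $n$ goods has margin $\kappa'\beta\sqrt\varepsilon$ and $V=-\infty$.*

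*Consequently,*

$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-1/2}\sup_{w\in\mathcal S(\varepsilon)}D(w)=\kappa\beta.$$

PROOF. Put $s=\sqrt\varepsilon$ and assume $s\le\frac12$.

(i) Let $r(\cdot)$ interpolate the values $r(st)=r_t/s$ linearly and be constant on $(-\infty,s]$. It is 1-Lipschitz, so Lemma 6.1 applies. By (6.2), $\|Q_{\tau'}-Q_\tau\|\le4|\tau'-\tau|$. Hence the measure $(\rho-r(\tau))Q_\tau$ changes by $O(s)$ in norm over an interval of length $s$. Integrating (6.2) over such an interval gives

$$\|Q_{\tau+s}-Q_\tau+s(\rho-r(\tau))Q_\tau\|\le\kappa s+O(s^2).$$

Since $|\rho-r(\tau)|\le2$ on the support of $Q_\tau$, it follows that

$$\|Q_{\tau+s}-e^{-s(\rho-r(\tau))}Q_\tau\|\le\kappa s+O(s^2).\tag{6.5}$$

Let $\lambda_t$ be the image of $w_tQ_{st}$ under $\rho\mapsto e^{-s\rho}$. It is carried by $[0,\alpha]$ as soon as $\beta e^{2s}\le\alpha$. The measure $\lambda_{t+1}-a\lambda_t$ is $w_t\alpha_t$ times the image of the measure in (6.5), taken at $\tau=st$. Since $\alpha_t\le\beta$, this proves (i).

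(ii) We use a truncated and rescaled Dawson integral:

$$\varphi(u)=\begin{cases}\kappa e^{-u^2/2}\int_0^ue^{\sigma^2/2}d\sigma&\text{if }|u|\le\kappa,\\\operatorname{sgn}u&\text{if }\kappa<|u|\le\infty.\end{cases}$$

By (1.4), $\varphi$ is continuous. On $[-\kappa,\kappa]$ we have

$$\varphi'(u)=\kappa-u\varphi(u)=-\kappa e^{-u^2/2}\Theta(u)\ge0,$$

and this derivative vanishes at $\pm\kappa$. Thus $|\varphi|\le1$, the derivative $\varphi'$ is Lipschitz on $R$, and

$$\varphi'(u)+u\varphi(u)\ge\kappa\qquad\text{for all }u\in R.\tag{6.6}$$

Fix an integer $k\ge2$ and put $n=k^2+1$. Let $L(\tau)\in R^n_+$ be the vector of piecewise linear hat functions on $[0,k]$ with nodes $i/k$, $0\le i\le k^2$. Then $|L(\tau)|=1$. Put

$$\Phi(\tau,u)=\sum_iL_i(\tau)\,\varphi(u-i/k).$$

This is the linear interpolant of $\tau\mapsto\varphi(u-\tau)$. Hence $|\Phi|\le1$ and $\Phi=\varphi(u-\tau)+O(1/k)$. Off the nodes, $\partial_\tau\Phi=-\varphi'(u-\tau)+O(1/k)$.

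Write each $a\in[0,\alpha]$ as $a=\beta e^{-su}$ with $u\in(-\infty,\infty]$, and set $p_i(a)=-\varphi(u-i/k)$. On $R^{2n}_+$ define

$$f(y,z)=\kappa'\beta s|z|+\sup_{a\in[0,\alpha]}p(a)\cdot(y-az).$$

The problem with $f_t=f$ and $x_0=0$ is proper and has margin $\kappa'\beta s$.

Let $T=\lfloor k/s\rfloor$. Take $x_t=L(st)/w_{t+1}$ for $1\le t\le T$, and $x_t=0$ afterwards. With $\xi=u-st$ we have $a=\alpha_te^{-s\xi}$. For $2\le t\le T$, the quantity $w_t\,p(a)\cdot(x_{t-1}-ax_t)$ therefore equals

$$\Delta_t(u):=\Phi(st,u)-\Phi(st-s,u)-(1-e^{-s\xi})\Phi(st,u).$$

For $t=1$ it is at most $\Delta_1(u)+1$, and for $t=T+1$ it is at most $1$.

If $|\xi|\ge\kappa+1$, both values of $\Phi$ equal $\operatorname{sgn}\xi$. In that case

$$\Delta_t(u)=-|1-e^{-s\xi}|\le-\kappa s+O(s^2).$$

If $|\xi|<\kappa+1$, then by (6.6),

$$\Delta_t(u)=-s\big(\varphi'(\xi)+\xi\varphi(\xi)\big)+O(s/k+s^2)\le-\kappa s+O(s/k+s^2).$$

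Finally, $w_t|x_t|=1/\alpha_t\le e^{sk}/\beta$ for $t\le T$. Summing over $t$ gives

$$F(x)\le2+Ts\big(\kappa'e^{sk}-\kappa+O(1/k+s)\big).$$

As $s\downarrow0$, the upper limit of the right side is at most $-k(\kappa-\kappa')+O(1)$. Choose $k$ so large that this is negative. Then $F(x)<0$ for small $s$, and $V=-\infty$ by homogeneity.

By Theorem 5.2, the sequence in (ii) must have $D(w)\ge\kappa'\beta\sqrt\varepsilon$. It belongs to $\mathcal S(\varepsilon)$, and the limit follows. □

## 7. THE NUMBER OF GOODS

Let $\mathcal G_n$ be the set of discount sequences for which every proper problem with $n$ goods that satisfies (1.2) has a finite value and an optimal solution. Adding a good whose stock is fixed at zero shows that $\mathcal G_{n+1}\subset\mathcal G_n$.

We first record two cases in which variable discounting does no harm. The second shows that the counterexamples above need goods that can be liabilities.

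**7.1 PROPOSITION.** *Suppose P is proper and satisfies (1.2). If $n=1$, or if $h$ is nonincreasing in $y$, then $V$ is finite and attained, whatever the discount sequence.*

PROOF. In both cases (3.2) holds at $a=\alpha$ with a vector $p\le0$. If $h$ is nonincreasing in $y$, let one component of $y$ tend to infinity in (3.2), starting from a point of $\operatorname{dom}h$. If $n=1$, then (3.1) says that $h(y,z)\ge M\delta z-M\max(y-\alpha z,0)-C$, and the separation argument of Lemma 3.4 gives $p\in[-M,0]$.

Since $w_{t+1}\le\alpha w_t$, inequality (4.1) then holds with $\omega=w$, $\pi_t=w_tp$ and $d=0$. So Proposition 4.2 holds with $0$ in place of $D(w)$. Also $S_T\ge F_T$, so (4.4) gives the conclusion of Lemma 5.1 directly. The proof of Theorem 5.2 now applies. □

The next lemma is where the dimension enters. Its proof rests on the linear dependence of any $n+1$ price vectors.

**7.2 LEMMA.** *Let $\sigma>0$ with $(n+1)\sigma\le\alpha/2$, and put $a_j=\alpha-j\sigma$ for $j=1,\dots,n+1$. Let $c(\zeta)$ and $X(\zeta)$ be power series with coefficients in $R$ and $R^n$ respectively, both absolutely convergent for $|\zeta|\le a_1$. Suppose there are $p_1,\dots,p_{n+1}\in R^n$ such that each series*

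$$Y_j(\zeta):=c(\zeta)-(\zeta-a_j)\,p_j\cdot X(\zeta)$$

*has nonnegative coefficients. Then $c(a_j)\ge0$ for all $j$, and*

$$|c(0)|\le K\sigma^{-n}\sum_jc(a_j),$$

*where $K$ depends only on $n$ and $\alpha$.*

PROOF. For $|\zeta|\le\alpha/2$ we have $|Y_j(\zeta)|\le Y_j(a_j)=c(a_j)$. Choose numbers $\gamma_j$ with $\sum_j\gamma_jp_j=0$ and $\max_j|\gamma_j|=1$. Put

$$\Pi(\zeta)=\sum_j\gamma_j\prod_{i\ne j}(\zeta-a_i).$$

The terms involving $X$ cancel in the product $c\,\Pi$. Thus, for $|\zeta|\le\alpha/2$,

$$|c(\zeta)\Pi(\zeta)|=\Big|\sum_j\gamma_jY_j(\zeta)\prod_{i\ne j}(\zeta-a_i)\Big|\le2^n\sum_jc(a_j).$$

Pick $j$ with $|\gamma_j|=1$. Then $|\Pi(a_j)|\ge\sigma^n$, so $\Pi$ is nonzero and has at most $n$ zeros.

Let $b=\alpha/(4n+4)$. One of the $n+1$ circles $|\zeta|=2b,4b,\dots,\alpha/2$ lies at distance at least $b$ from all these zeros. For $\zeta$ on that circle and any zero $\zeta_0$,

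$$|a_j-\zeta_0|\le|\zeta-\zeta_0|+2\le(1+2/b)\,|\zeta-\zeta_0|.$$

Hence $|\Pi|\ge(1+2/b)^{-n}\sigma^n$ on the circle. The maximum principle, applied to $c$, gives the result with $K=(2+4/b)^n$. □

**7.3 THEOREM.** *The class $\mathcal G_1$ consists of all discount sequences, and*

$$\mathcal G_1\supsetneq\mathcal G_2\supsetneq\mathcal G_3\supsetneq\cdots.$$

*The intersection of these classes is the set of discount sequences of the form (1.3).*

PROOF. The first and last assertions follow from Proposition 7.1 and Corollary 5.4. It remains to find $w\in\mathcal G_n\setminus\mathcal G_{n+1}$ for each $n\ge1$.

Take $a_j$ and $K$ as in Lemma 7.2, and let $\eta=\sigma^{n+1/2}$. Choose $\sigma$ so small that

$$K\sigma^{1/2}\le1\qquad\text{and}\qquad\sum_{j=1}^{n+1}(j\sigma)^{n+1}<\eta\,\alpha^{n+1}.\tag{7.1}$$

Let $w^0_t=\sum_ja_j^{t-1}$. Define $w_1=w_1^0-\eta$, and $w_t=w_t^0$ for $t\ge2$. Since $\eta\le\sigma$, we have $w_2\le\alpha w_1$, so $w$ is a discount sequence.

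Apply Proposition 2.1 to the polynomial $(\alpha-a)^{n+1}$ with $\tau=1$. The relevant sum is $\sum_j(j\sigma)^{n+1}-\eta\alpha^{n+1}$, which is negative by (7.1). Hence $w\notin\mathcal G_{n+1}$.

Now consider a proper problem with $n$ goods and discount sequence $w$ that satisfies (1.2). Take $\delta,M,C$ and $p$ from Lemma 3.4. Let $F^0$ be the objective obtained with $w^0$ in place of $w$. It differs from $F$ only in the positive weight given to $f_1$.

Since $D(w^0)=0$, Section 5 applies to $F^0$. By Lemma 5.1, $F(x)<\infty$ implies $\sum_ta_1^{t-1}|x_t|<\infty$. Furthermore, $F^0$ is the supremum of its approximates (4.2). Replacing $w_1^0$ by $w_1$ as the weight of $f_1$ in each of them shows that $F$ is lower semicontinuous.

Let $F(x)<\infty$. Put $\bar x_0=0$ and $\bar x_t=x_t$ for $t\ge1$, and define

$$c_t=\sup_{a\in[0,\alpha]}p(a)\cdot(\bar x_{t-1}-a\bar x_t),\qquad c(\zeta)=\sum_{t\ge1}c_t\zeta^{t-1},\qquad X(\zeta)=\sum_{t\ge1}x_t\zeta^{t-1}.$$

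Both series converge absolutely for $|\zeta|\le a_1$, because $|c_t|\le M(|\bar x_{t-1}|+|\bar x_t|)$. By the definition of $c_t$, Lemma 7.2 applies with $p_j=p(a_j)$. Using (7.1), we obtain

$$\sum_tw_tc_t=\sum_jc(a_j)-\eta\,c(0)\ge(1-K\sigma^{1/2})\sum_jc(a_j)\ge0.$$

Combined with (3.2), this yields

$$F(x)\ge M\delta\|x\|_w-Mw_1|x_0|-CW_1.$$

So $F$ is bounded below and inf-compact, and $w\in\mathcal G_n$. □
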